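# Minimax transfer learning for the components of a high-dimensional additive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the individual components of a sparse additive regression function can be estimated from $n$ target and $N\ge n$ auxiliary observations. The two populations share their unknown bivariate covariate distributions, and their regression functions may be close or unrelated. We show that the minimax risk is the univariate transfer rate plus an explicit confounding term. The first is obtained up to constants and the second up to a factor $N^{o(1)}$. Auxiliary samples that cannot improve the rate for the whole regression function can improve the rate for its components by a power of $n$. For $s$ active components of smoothness two among $d$ covariates, the critical number of unlabeled observations for the oracle rate $n^{-4/5}$ is $\min\{s^2n^{1/20},\,s^{1/2}d^{3/4}n^{1/5}\}$. The estimator uses sequentially constructed balancing weights and needs no sparsity or smoothness of the design. We assume bounded joint densities, and prove that bivariate conditions alone do not suffice.

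## 1 Introduction

An additive model is usually fitted so that its components can be examined one at a time. With a fixed number of covariates, each component can be estimated as well as if the others were known (Stone, 1985; Mammen et al., 1999; Horowitz et al., 2006). This *oracle property* is a main reason for using smooth backfitting. When the covariates are many and the target sample is small, it is natural to ask whether data from a related population can supply it.

Minimax theory for sparse additive models has mostly concerned the sum of the components (Raskutti et al., 2012). Following the linear theory of Li et al. (2022), Moon (2025) introduced transfer learning into this setting. That paper measures functional similarity by the sum $\eta$ of the $L^2$ distances between corresponding components. It calls the populations *homogeneous* when their bivariate covariate distributions agree. For $s$ active components, its lower bound for the whole function is
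$$
sC_N+\min\{sC_n,\ \eta C_n^{1/2},\ \eta^2\},\qquad C_m=m^{-\frac{2\beta}{2\beta+1}}+\frac{\log (d/s)}{m}.
$$
It is matched up to logarithms for smoothness $\beta=2$, under conditions that include $s\ll n^{1/10}$. This bound holds even for a known design, so it assigns no value to an auxiliary sample with large $\eta$.

Less is known about a single component. Gregory et al. (2021) prove the oracle property for sparsity below $\sqrt n$, assuming that the additive projection of one covariate on the others is approximately sparse. Guo and Zhang (2019) use a known or parametric conditional law for that covariate. Ferrere et al. (2026) bound the total error of the components in non-sparse models. In linear regression, inference for one coefficient is easier with a known covariance than with an unknown one (Cai and Guo, 2017; Javanmard and Montanari, 2018). These works do not determine how much an auxiliary sample can help.

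This paper makes three contributions. First, we find the minimax risk for a component in the homogeneous regime. Put $\gamma=2\beta/(2\beta+1)$ and
$$
\rho_0=\Big(\frac\eta s\wedge\frac1{\sqrt n}\Big)\vee\frac1{\sqrt N}\vee\Big(\frac sN\Big)^{\beta},\qquad \rho=\rho_0\wedge\Big(\frac dN\Big)^{\beta}.
$$
Theorems 1 and 2 show that the risk is $R_{\rm or}+N^{o(1)}R_{\rm cf}$, where
$$
R_{\rm or}=N^{-\gamma}+\eta^2\wedge n^{-\gamma},\qquad R_{\rm cf}=\frac{s^2\rho^{\,2-1/\beta}}{N}. \tag{1.1}
$$
The oracle term $R_{\rm or}$ is the rate with a single covariate; compare Cai and Pu (2024). The term $R_{\rm cf}$ is the cost of confounding by the other components. For $\beta=2$, $d\ge N$ and $s\le N^{3/4}$, it takes the following values.

| Contrast | $R_{\rm cf}$ |
|---|---|
| $\eta\le s/\sqrt N$ | $s^2N^{-7/4}$ |
| $s/\sqrt N\le\eta\le s/\sqrt n$ | $s^{1/2}\eta^{3/2}/N$ |
| $\eta\ge s/\sqrt n$ | $s^2n^{-3/4}/N$ |

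The last entry decreases in $N$ however large $\eta$ is. Thus the auxiliary covariates help even when the auxiliary responses do not.

Second, we construct the weights that make this transfer possible. Debiasing methods choose weights that balance the covariates within a sample (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Here the weights are learned in one population and used in another. They must therefore balance at the population level. They must also be additive, because only bivariate distributions are shared. Proposition 1 produces such weights with error $\sqrt{\log N/N}$ per coordinate, without any sparsity of the inverse Gram operator.

Third, we identify a limit of bivariate assumptions. Theorem 3 gives a design whose bivariate densities are smooth and nearly uniform. For this design and $\beta=2$, no amount of unlabeled data yields the oracle rate once $s$ exceeds $n^{3/5}$ by a power of $n$.

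Section 2 states the assumptions and constructs the weights. Section 3 presents the estimator, its error bound and the lower bounds. All proofs are in the supplementary materials.

*Notations.* We write $\ell=\log N$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants in the assumptions and, in lower bounds, on $\epsilon$. All statements are for sufficiently large $n$.

Let $\mathcal H$ be the space of square-integrable functions $g(x)=g_0+\sum_{j=1}^dg_j(x_j)$ on $[0,1]^d$, with $g_0$ constant and $\int g_j=0$ for $j\ge1$. We call $g_0,\dots,g_d$ the *blocks* of $g$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ refer to Lebesgue measure, and $[g]=\|g\|\vee\max_j\|g_j\|_\infty$. To *clip* a number at $a$ means to project it onto $[-a,a]$.

## 2 Balancing Weights from Auxiliary Covariates

We observe two independent i.i.d. samples. The target sample has size $n_0=n$ and satisfies $Y=f^0(X)+\varepsilon$. The auxiliary sample has size $n_{\rm a}=N$ and satisfies $Y=f^{\rm a}(X)+\varepsilon$. A bounded number of independent auxiliary samples gives the same rates, since one may keep only the largest.

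### 2.1 Assumptions

Let $\mathcal F_s$ consist of the $g\in\mathcal H$ with the following properties. All blocks are bounded by $L$, and at most $s$ of $g_1,\dots,g_d$ are nonzero. The derivative of order $\lceil\beta\rceil-1$ of each block is Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

* **(P)** Both covariate densities take values in $[\kappa^{-1},\kappa]$, where $\kappa\ge2$.
* **(H)** The two populations have the same univariate and bivariate covariate distributions.
* **(F)** $f^0\in\mathcal F_s$, $f^{\rm a}\in\mathcal F_d$, and $\sum_{j=0}^d\|f^{\rm a}_j-f^0_j\|\le\eta$, where $\eta\in[0,\infty]$.
* **(R)** $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le1$ in both populations.
* **(B)** $\beta\ge3/2$, $n\le N\le n^{C_0}$ and $1\le s\le d\le n^{C_0}$. Moreover, $s\le N^\gamma$ if $\eta\le1$, and $s\le n^\gamma$ if $\eta>1$.

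Assumption (H) is the homogeneous regime of Moon (2025), and it allows the joint densities to differ. Assumption (R) is weaker than the sub-Weibull condition of that paper. Assumption (P), also used by Ferrere et al. (2026), is stronger than its bivariate conditions; see Section 3.4.

By (H), the operator $\Gamma$ defined on $\mathcal H$ by $\langle g,\Gamma h\rangle=\mathbb E[g(X)h(X)]$ is the same in both populations. By (P), its spectrum lies in $[\kappa^{-1},\kappa]$.

### 2.2 Basis and projection operators

Let $V_m$ be the space of piecewise polynomials of degree less than $\lceil\beta\rceil$ on $2^m$ equal intervals. Take the nonconstant Legendre polynomials in $V_0$. Next take an orthonormal basis $(\vartheta_i)$ of $V_1\ominus V_0$ (Alpert, 1993), extended by zero. For $V_{m+1}\ominus V_m$, use the functions $\sum_{a=0}^{2^m-1}\mathsf H_{a'a}\vartheta_i(2^mx-a)$, where $\mathsf H$ is a $\pm1$ Hadamard matrix of order $2^m$.

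Ordering by $m$ gives an orthonormal basis $(\phi_l)_{l\ge1}$ of the centered functions, with $B_\phi=\sup_l\|\phi_l\|_\infty<\infty$. Block $0$ has the single basis function $1$. Write $g_{jl}$ for the coefficients of $g_j$.

Suppose that $g$ is a difference of two elements of $\mathcal F_d$. Taylor's theorem, followed by the Cauchy–Schwarz inequality on dyadic ranges, gives
$$
\sum_{l>k}g_{jl}^2\lesssim k^{-2\beta},\qquad \sum_{l>k}|g_{jl}|\lesssim k^{1/2-\beta},\qquad \sum_{l}|g_{jl}|\lesssim\|g_j\|^{1-\frac1{2\beta}}. \tag{2.1}
$$
The last bound follows by minimizing $\sqrt k\|g_j\|+Ck^{1/2-\beta}$ over $k$.

Let $P_{T,k}$ be the projection onto the first $k$ basis functions of the blocks in $T\subset\{0,\dots,d\}$. Let $\mathcal H_N$ be the range of $P_{\{0,\dots,d\},N}$. Define $\Phi(x)\in\mathcal H_N$ by $\langle\Phi(x),g\rangle=g(x)$ for $g\in\mathcal H_N$. For $r=1,2$, put
$$
|g|_r=\Big\{\sum_j\Big(\sum_l|g_{jl}|\Big)^r\Big\}^{1/r}.
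$$

### 2.3 The balancing algorithm

For a weight $w\in\mathcal H$, we have
$$
\langle\psi,f^0\rangle=\mathbb E[w(X)Y]+\langle b,f^0\rangle,\qquad b=\psi-\Gamma w,
$$
where the expectation is in the target population. We seek $w$ for which the *imbalance* $b$ is small in every coordinate.

Fix an integer $t\ge1$. Let $\mathcal V$ consist of the functions $B_\phi^{-1}\sum_{j\in T}c_j\phi_{l_j}(x_j)$. Here $|T|\le t$, $l_j\le N$, and $c$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^{|T|}$ points. Then $[v]\le1$ on $\mathcal V$ and $\log|\mathcal V|\lesssim t\ell$.

The algorithm $\mathsf{Bal}_t$ takes a unit vector $\psi\in\mathcal H_N$ and auxiliary covariates $X^1,\dots,X^M$. Put $\lambda=\sqrt{t\ell/M}$ and $G_0=0$. For $i=1,\dots,M$, compute
$$
q_i=\sum_{v\in\mathcal V}e^{\lambda\langle G_{i-1},v\rangle}v,\qquad w_i=\kappa\frac{q_i}{\|q_i\|},\qquad G_i=G_{i-1}+\psi-\bar w_i(X^i)\Phi(X^i).
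$$
Here $\bar w_i$ is $w_i$ clipped at $1/\lambda$, and $w_i=0$ if $q_i=0$. The output is $w=M^{-1}\sum_iw_i$ together with the estimated imbalance $\hat b=G_M/M$. For general $\psi$, we normalize the input and rescale the output.

**Proposition 1.** *Assume (P), (B) and $t\ell\le M$. For every $K>0$ there is $C$ such that, for fixed $\psi,h\in\mathcal H_N$, the following hold with probability at least $1-e^{-Kt\ell}$:*

1. $\|w\|+\|b\|\le C\|\psi\|$;
2. $|\langle b,g\rangle|+|\langle\hat b,g\rangle|\le C\lambda\|\psi\|\,(|g|_2+t^{-1/2}|g|_1)$ *for all* $g\in\mathcal H_N$;
3. $\|P_{T,k}\hat b\|\le C\lambda\|\psi\|\{k(1+|T|/t)\}^{1/2}$ *for all $T$ and $k\le N$;*
4. $|\langle\hat b-b,h\rangle|\le C\lambda\|\psi\|\,[h]$.

**Remark 1.** The algorithm is an exponential-potential form of approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006), as used for calibration by Gupta et al. (2022). What is specific here is the response $w_i$. It is additive, and it gives a nonpositive drift for every $\Gamma\succeq\kappa^{-1}I$. Hence $\Gamma$ is never inverted.

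## 3 Transfer Learning for Components

### 3.1 Estimation

If $d<\sqrt N$, first append independent uniform covariates until $d=\lceil\sqrt N\rceil$. The new value of $R_{\rm cf}$ is $O(1/N)$, so this does not affect the bound below. Put
$$
r_*=R_{\rm or}^{1/2},\qquad k_1=\lceil r_*^{-1/\beta}\rceil,\qquad t_1=\lceil k_1/\ell\rceil,\qquad k=\lfloor\rho^{-1/\beta}\ell^{-5}\rfloor,\qquad J=\lceil\ell\rceil.
$$
Write $P_T=P_{T,k}$ and $P=P_{\{0,\dots,d\}}$.

The responses enter through a main sample $\mathsf A$ and a correction sample $\mathsf B$. Set $\mathsf A={\rm a}$ if $\eta\le n^{-\gamma/2}$, and $\mathsf A=0$ otherwise. There are two regimes.

* In the *selection regime* $\rho=\rho_0$, put $t_2=s+t_1$. Set $\mathsf B={\rm a}$ if $\eta\le s/\sqrt n$, and $\mathsf B=0$ otherwise.
* In the *full regime* $\rho<\rho_0$, put $t_2=t_1$ and $\mathsf B=\mathsf A$.

Split the target sample into halves and the auxiliary sample into quarters.

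*Step 1: Fitting pilot estimators.* Compute $\tilde f^{\rm a}\in\mathcal F_{2s}$ from the first auxiliary quarter by the tournament in Lemma S.2. If $\eta\le1$, put $\tilde f^0=\tilde f^{\rm a}$. Otherwise compute $\tilde f^0$ in the same way from the first target half.

For each $j\ge1$, let $\mathcal N_j$ be a $1/2$-net of the unit sphere in the range of $P_{\{j\},k_1}$, with at most $5^{k_1}$ points. Steps 2 and 3 are carried out for every $\psi\in\bigcup_j\mathcal N_j$.

*Step 2: Balancing.* Compute $(w^0,\hat b^0)=\mathsf{Bal}_{t_1}(\psi)$ from the second auxiliary quarter. Divide the third quarter into $J$ equal batches. For a candidate support $T$, use batch $\nu=1,\dots,J$ to compute
$$
\psi^\nu=P_T\hat b^{\nu-1},\qquad (w^\nu,\hat b^\nu)=\mathsf{Bal}_{t_2}(\psi^\nu).
$$
Put $w_T=\sum_{\nu=1}^Jw^\nu$.

*Step 3: De-biasing and selection.* For $\mathsf C\in\{0,{\rm a}\}$, let $\mathsf M_t^{\mathsf C}(w)$ be the median-of-means estimator of $\mathbb E[w(X)\{Y-\tilde f^{\mathsf C}(X)\}]$. It uses the last part of sample $\mathsf C$ and $\lceil8Kt\ell\rceil$ groups, where $K$ is a large constant. Define
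$$
\hat\theta_T=\langle\psi,\tilde f^{\mathsf A}\rangle+\mathsf M^{\mathsf A}_{t_1}(w^0)+\langle P\hat b^0,\tilde f^{\mathsf B}-\tilde f^{\mathsf A}\rangle+\mathsf M^{\mathsf B}_{t_2}(w_T).
$$
In the full regime, put $\hat\theta(\psi)=\hat\theta_{\{0,\dots,d\}}$. In the selection regime, put $\hat\theta(\psi)=\hat\theta_{\hat S}$, where
$$
\hat S\in\arg\min_{|S|\le5s}\ \max_{|S'|\le5s}|\hat\theta_{S\cup S'}-\hat\theta_S|.
$$

*Step 4: Recovering the components.* Let $\hat f_j$ minimize $\max_{\psi\in\mathcal N_j}|\langle\psi,g\rangle-\hat\theta(\psi)|$ over $g$ in the range of $P_{\{j\},k_1}$. Finally, clip $\hat f_j$ at $L$.

The iteration in Step 2 plays the role of the higher-order corrections of Robins et al. (2008). The comparison rule in Step 3 follows Goldenshluger and Lepski (2011).

### 3.2 Error bound

**Theorem 1.** *Under (P), (H), (F), (R) and (B),*
$$
\mathbb E\max_{1\le j\le d}\|\hat f_j-f^0_j\|^2\lesssim R_{\rm or}+(\log N)^{C}R_{\rm cf}.
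$$

The oracle term carries no logarithm, although all components are controlled simultaneously. When $\eta=\infty$, the estimator does not use the auxiliary responses, so the theorem covers unlabeled auxiliary data.

### 3.3 Minimax lower bound

Let $\mathcal R=\inf_{\hat g}\sup\mathbb E\|\hat g-f_1^0\|^2$. The infimum is over all estimators based on both samples. The supremum is over all pairs of populations satisfying (P), (H), (F) and (R).

**Theorem 2.** *Under (B), for every $\epsilon>0$,*
$$
\mathcal R\gtrsim R_{\rm or}+N^{-\epsilon}R_{\rm cf}.
$$
*This remains true if the errors are standard normal and the populations have the same joint covariate density, equal to $1+o(1)$ uniformly.*

**Corollary 1.** *Assume (B), with $\beta=2$ and $\eta=\infty$, and put*
$$
N^*=\min\{s^2n^{1/20},\ s^{1/2}d^{3/4}n^{1/5}\}.
$$
*If $N\ge N^*(\log n)^C$, then $\mathcal R\asymp n^{-4/5}$. If $N\le N^*n^{-\epsilon}$ for a fixed $\epsilon>0$, then $n^{4/5}\mathcal R\to\infty$.*

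**Remark 2.** The confounding term arises as follows. A group of $D$ covariates, each carrying an oscillation of frequency $k$, can jointly imitate a function of $X_1$. This pattern cannot be learned when $Dk\gg N$. Aligning $s$ components of amplitude $\rho=k^{-\beta}$ with it hides a change of size $s\rho/\sqrt D$ in $f_1^0$. Taking $D=N/k$ gives $R_{\rm cf}^{1/2}$.

**Remark 3.** The proof hides the dependence in a chain of latent factors. Related uses of unknown designs appear in Kong and Valiant (2018) and Aronow and Lopatto (2026). We also use moment matching (Lepski et al., 1999) and adapt information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). For $\beta=2$ and $d\ge N^{3/4}$, the constructed designs satisfy the conditions (P1)–(P2) of Moon (2025), including the Lipschitz requirement.

### 3.4 The limit of bivariate assumptions

The parity example of Moon (2025) shows that designs with the same bivariate distributions can be very different. For the estimation of components, the difference changes the rate.

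**Theorem 3.** *Let $\sqrt n\le s\le n$ and $d>8n$. There is a density $p$ on $[0,1]^d$ with the following properties. Its univariate marginals are uniform. Its bivariate marginals converge to $1$ in every $C^m$ norm as $n\to\infty$. The spectrum of its operator $\Gamma$ lies in $[1/2,2]$.*

*Suppose that both populations are known to have density $p$. Then, for every $N$ and every $\epsilon>0$, the minimax risk for $f_1^0$ under (F) and (R) is at least*
$$
c\,n^{-\epsilon}\min\{\eta^2/n,\ s^2/n^2\}.
$$

For $\beta=2$ and $\eta=\infty$, the oracle rate therefore fails for this design when $s\ge n^{3/5+\epsilon}$, whatever $N$ is. Under (P), it is attainable for every $s\le n^{4/5}$ once $N$ is large enough.

**Remark 4.** Theorems 1 and 2 leave a factor $N^{o(1)}$ in the confounding term. The estimator uses $(s,\eta,\beta,L,\kappa)$ and does not run in polynomial time. We do not determine the exact rate under bivariate assumptions alone.

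## Supplementary materials

We use the following standard fact (Lugosi and Mendelson, 2019, Theorem 2). Take $m$ i.i.d. variables with variance at most $v^2$, and let $1\le x\le m/16$. With probability at least $1-e^{-x}$, the median of $\lceil8x\rceil$ group means is within $Cv\sqrt{x/m}$ of the mean. Lemmas S.1–S.4 are proved in Section S.3.

### S.1 Technical proofs for Section 2

**Proof of Proposition 1.** Assume $\|\psi\|=1$. Part 1 follows from $\|w_i\|\le\kappa$.

Put $\Psi_i=\sum_{v\in\mathcal V}e^{\lambda\langle G_i,v\rangle}$. Apply Lemma S.1 to $w_i$ and $-v$, conditionally on the past. Since $\lambda\le1$,
$$
\begin{aligned}
\mathbb E(\Psi_i\mid X^1,\dots,X^{i-1})&\le\sum_{v}e^{\lambda\langle G_{i-1},v\rangle}\{1+\lambda\langle\psi-\Gamma w_i,v\rangle+C\lambda^2\}\\
&=(1+C\lambda^2)\Psi_{i-1}+\lambda\langle\psi-\Gamma w_i,q_i\rangle .
\end{aligned}
$$
The last term is nonpositive, because $\langle\psi,q_i\rangle\le\|q_i\|\le\langle\Gamma w_i,q_i\rangle$. Hence $\mathbb E\Psi_M\le|\mathcal V|e^{C\lambda^2M}\le e^{Ct\ell}$. By Markov's inequality, $\max_v\langle\hat b,v\rangle\le C\lambda$ with probability at least $1-e^{-(K+1)t\ell}$.

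For fixed $h\in\mathcal H_N$ with $[h]\le1$, Lemma S.1 also shows that
$$
\exp\Big[\sum_{i'\le i}\big\{\pm\lambda\big(\bar w_{i'}(X^{i'})h(X^{i'})-\langle w_{i'},\Gamma h\rangle\big)-C\lambda^2\big\}\Big]
$$
is a supermartingale. Markov's inequality gives part 4, for any prescribed $K$. A union bound over $\mathcal V$ then gives $\max_v\langle b,v\rangle\le C\lambda$.

Let $y_j=\max_{l\le N}(|b_{jl}|\vee|\hat b_{jl}|)$. By the definition of $\mathcal V$, the $t$ largest $y_j$ have Euclidean norm at most $C\lambda$. All remaining $y_j$ are therefore at most $C\lambda/\sqrt t$. Splitting the blocks into these two groups proves parts 2 and 3. ∎

### S.2 Technical proofs for Section 3

#### S.2.1 Proof of Theorem 1

*Preliminaries.* Assumption (B) gives
$$
\rho\le\rho_0\le r_*,\qquad t_1\ell\asymp k_1\lesssim N^{1/(2\beta+1)},\qquad \sqrt{k_1/N}\le\sqrt{k_1/n_{\mathsf A}}\lesssim r_*.
$$
Put $\Delta=(s+t_1)\rho^{1-1/(2\beta)}/\sqrt N$. Since $\rho_0\ge N^{-1/2}$ and $\beta\ge3/2$,
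$$
t_1\rho^{1-1/(2\beta)}/\sqrt N\lesssim r_*N^{\frac1{2\beta+1}+\frac1{4\beta}-\frac12}\le r_*N^{-1/12}.
$$
It therefore suffices to bound the errors by a multiple of $E=r_*+\ell^C\Delta$.

The numbers of groups in Step 3 are $o(n_{\mathsf A})$ and $o(n_{\mathsf B})$. The only case to check is $\mathsf B=0$ in the selection regime. There $\eta>s/\sqrt n$, so $s\le n^\gamma$ and $r_*\ge n^{-1/2}$, which gives $k_1\lesssim n^{1/(2\beta)}$.

The pilot $\tilde f^{\rm a}$ is used only when $\eta\le1\vee(s/\sqrt n)$. By (B), this implies $\eta\le\sqrt s$. Removing the $s$ largest blocks of $f^{\rm a}-f^0$ leaves a function of norm at most $\eta/\sqrt s$. Thus $f^{\rm a}$ is within distance one of $\mathcal F_{2s}$, and Lemma S.2 applies. With probability $1-O(N^{-2})$,
$$
[f^{\mathsf A}-\tilde f^{\mathsf A}]+[f^{\mathsf B}-\tilde f^{\mathsf B}]+[f^0-\tilde f^{\mathsf A}]\le C.
$$
We condition on pilots with this property. By Lemma S.1, the variables averaged in $\mathsf M^{\mathsf C}_t(w)$ then have variance at most $C\|w\|^2$.

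In the selection regime, let $\delta$ consist of the $s$ largest blocks of $f^{\mathsf B}-f^0$. In the full regime, let $\delta=0$. Put
$$
g=f^0-\tilde f^{\mathsf A},\qquad h=P(f^0+\delta-\tilde f^{\mathsf B}).
$$
By (2.1), $[Pg]+[h]\le C$. The function $h$ is supported on a set $S_*$ of at most $5s$ blocks. In the selection regime, call $T$ *valid* if $T\supset S_*$ and $|T|\le10s$. In the full regime, the only valid set is $\{0,\dots,d\}$.

There are at most $e^{Ct_1\ell}$ directions $\psi$, and at most $e^{Ct_2\ell}$ triples $(\psi,T,\nu)$ with $T$ valid. Each application of $\mathsf{Bal}$ or $\mathsf M$ uses data independent of its input. For large $K$, all their guarantees therefore hold simultaneously with probability $1-O(N^{-2})$. We apply part 4 of Proposition 1 to $Pg$ in round $0$ and to $h$ in later rounds, and work on this event.

In both regimes, $k(t_2+|T|)\lesssim N\ell^{-5}$. This follows from $ks\le N\ell^{-5}$ and $kt_1\lesssim N^{7/12}$ in the selection regime. In the full regime it follows from $kd\le N\ell^{-5}$ and $t_1\le d$. Parts 1 and 3 of Proposition 1 now give
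$$
\|\psi^1\|\le C\sqrt{k(t_2+|T|)\ell/N}\le\ell^{-1},\qquad \|\psi^{\nu+1}\|\le\ell^{-1}\|\psi^\nu\|,\qquad \|w_T\|\lesssim\|\psi^1\|, \tag{S.1}
$$
where $\psi^{J+1}=P_T\hat b^J$.

*Decomposition.* Put $\psi^0=\psi$ and $b^\nu=\psi^\nu-\Gamma w^\nu$. Since $Pg=P(\tilde f^{\mathsf B}-\tilde f^{\mathsf A})+h-P\delta$, we have $\langle\psi,f^0\rangle-\hat\theta_T=\sum_{i=1}^6E_i$, where
$$
\begin{aligned}
E_1&=\langle w^0,\Gamma g\rangle-\mathsf M_{t_1}^{\mathsf A}(w^0),& E_2&=\langle b^0-\hat b^0,Pg\rangle,\\
E_3&=\langle b^0,g-Pg\rangle,& E_4&=-\langle\hat b^0,P\delta\rangle,\\
E_5&=\langle\hat b^0,h\rangle-\langle w_T,\Gamma h\rangle,& E_6&=\langle w_T,\Gamma h\rangle-\mathsf M^{\mathsf B}_{t_2}(w_T).
\end{aligned}
$$
We bound these terms for valid $T$.

*The terms $E_1$ and $E_2$.* We have $|E_1|\lesssim\sqrt{k_1/n_{\mathsf A}}+\eta\,1\{\mathsf A={\rm a}\}\lesssim r_*$. Part 4 gives $|E_2|\lesssim\sqrt{k_1/N}\lesssim r_*$.

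*The term $E_3$.* The function $g$ has $O(s)$ blocks. Its part outside $\mathcal H_N$ has norm $O(\sqrt sN^{-\beta})=O(1/N)$. Hence, in any round that uses $t=t_1$, parts 1 and 2 and (2.1) give
$$
|\langle b^\nu,g-Pg\rangle|\lesssim\|\psi^\nu\|\Big\{\frac{\ell\, k^{1/2-\beta}(\sqrt{st_1}+s)}{\sqrt N}+\frac1N\Big\}\lesssim\|\psi^\nu\|E. \tag{S.2}
$$
In particular, $|E_3|\lesssim E$.

*The term $E_4$.* It vanishes unless we are in the selection regime with $\eta\le s/\sqrt n$. In that case $\eta\le s\rho$. By (2.1), concavity, and $2-1/\beta\ge1$,
$$
|\delta|_1\lesssim s(\eta/s)^{1-\frac1{2\beta}},\qquad |\delta|_2\lesssim\eta^{1-\frac1{2\beta}}.
$$
Part 2 gives $|E_4|\lesssim\sqrt\ell\,\Delta+\eta^{1-1/(2\beta)}\sqrt{k_1/N}$. If $\eta\le1$, the last term is $O(r_*)$. If $\eta>1$, then $s\ge\sqrt n$ and $k_1\lesssim n^{1/(2\beta+1)}\le s^{1/\beta}$, so it is $O(\Delta)$.

*The term $E_5$.* Since $h=P_Th$,
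$$
\langle\psi^\nu,h\rangle=\langle w^\nu,\Gamma h\rangle+\langle\psi^{\nu+1},h\rangle+\langle b^\nu-\hat b^\nu,h\rangle.
$$
Sum over $\nu=1,\dots,J$, and use part 4 and (S.1). This gives
$$
|E_5|\lesssim\|\psi^1\|\,\ell\sqrt{t_2/N}+1/N.
$$
In the full regime this is $O(r_*)$. In the selection regime it is $O(E)$, because $\|\psi^1\|\lesssim\sqrt{kt_2\ell/N}$ and $N^{-1/2}\le\rho$.

*The term $E_6$.* In the selection regime, $n_{\mathsf B}^{-1/2}\le\rho$ and
$$
\|f^{\mathsf B}-\tilde f^{\mathsf B}-h\|\lesssim \frac{\eta}{\sqrt s}1\{\mathsf B={\rm a}\}+\sqrt sk^{-\beta}\lesssim\ell^{5\beta}\sqrt s\rho.
$$
Therefore
$$
|E_6|\lesssim\|\psi^1\|\big(\ell^{5\beta}\sqrt s\rho+\sqrt{t_2\ell/n_{\mathsf B}}\big)\lesssim\ell^C\Delta.
$$
In the full regime, $h=Pg$. As for $E_1$, we have $\mathsf M^{\mathsf B}_{t_2}(w_T)=\langle w_T,\Gamma g\rangle+O(r_*)$. For $\nu\ge1$, the function $\psi^\nu$ is orthogonal to $g-Pg$, so
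$$
\langle w^\nu,\Gamma(g-Pg)\rangle=-\langle b^\nu,g-Pg\rangle.
$$
Now (S.1) and (S.2) give $|E_6|\lesssim E$.

*Conclusion.* We have shown that $|\hat\theta_T-\langle\psi,f^0\rangle|\le CE$ for every valid $T$. In the selection regime, the criterion at $S_*$ is therefore at most $2CE$. Hence $|\hat\theta_{\hat S}-\hat\theta_{\hat S\cup S_*}|\le2CE$, and $\hat S\cup S_*$ is valid. In both regimes it follows that $|\hat\theta(\psi)-\langle\psi,f^0\rangle|\le3CE$.

The net property and (2.1) give $\|\hat f_j-f_j^0\|\lesssim E+k_1^{-\beta}\lesssim E$ for all $j$. Because $\hat f_j$ is clipped, the exceptional event contributes $O(N^{-2})$ to the risk. ∎

#### S.2.2 Proof of Theorem 2

*Step 0: Reductions.* Take the uniform design and let only the first component be nonzero. With $f^{\rm a}=f^0$, the univariate lower bound (Tsybakov, 2009, Section 2.6) gives $\mathcal R\gtrsim N^{-\gamma}$. With $f^{\rm a}=0$, use the same bump family for sample size $n$, with its amplitude reduced to $c(\eta\wedge n^{-\gamma/2})$. This gives $\mathcal R\gtrsim\eta^2\wedge n^{-\gamma}$.

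We may thus assume $R_{\rm cf}\ge N^{-\gamma}$. Put $D_0=N\rho^{1/\beta}$. Then $s\le D_0\le d\wedge N$ and
$$
R_{\rm cf}=s^2\rho^2/D_0=s^2D_0^{2\beta-1}N^{-2\beta}.
$$
It follows that $D_0\ge\sqrt N$ and $s^2\ge N^{1-\gamma}$.

At least one of the following cases holds. In each, $m$ denotes the number of responses that carry signal.

* (a) $\rho\le N^{-1/2}$. We take $f^{\rm a}=f^0$ and $m=n+N$.
* (b) $\rho\le(\eta/s)\wedge n^{-1/2}$. We take $f^{\rm a}=0$ and $m=n$.
* (c) $D_0=s$. We take $f^{\rm a}=f^0$ and $m=n+N$.

By (B), $s\rho^2\le1$ in every case. In cases (a) and (b),
$$
m\rho^2\le2,\qquad s^2\rho^{4-1/\beta}\le1. \tag{S.3}
$$
In case (b) with $\eta\le1$, the second inequality follows from $s\rho\le1$. Otherwise it follows from $2\gamma-2+1/(2\beta)<0$.

Fix $0<\epsilon<1/8$ and put
$$
Q=\lceil2/\epsilon\rceil,\quad D=\Big\lfloor\frac{D_0}{8Q}\Big\rfloor,\quad k=\lceil N^\epsilon\rho^{-1/\beta}\rceil,\quad \varrho=c_0k^{-\beta},\quad \pi=\frac s{2D_0},\quad \theta=c_Q\pi\varrho\sqrt D.
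$$
Here $c_0$ is small, and $c_Q$ is the constant of Lemma S.3. Then $N/(Dk)\lesssim N^{-\epsilon}$, $\theta\to0$ and $\theta^2\asymp N^{-2\beta\epsilon}R_{\rm cf}$.

*Step 1: The design.* Choose $\chi\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $\chi(1-x)=-\chi(x)$, $\int\chi^2=1$ and $\chi^2\le3$. Let $\mathsf m(a)=\int_0^1e^{a\chi}$. Since $\int\chi^{2i}\le3^{i-1}\le(2i-1)!!$,
$$
1+a^2/2\le\mathsf m(a)\le e^{a^2/2}. \tag{S.4}
$$

Arrange $QD$ covariates other than $x_1$ into *layers* $x_{r,j}$, with $r\le Q$ and $j\le D$. All remaining covariates are independent and uniform. For independent uniform signs $u_{rjl}$, define
$$
g_{rj}(x)=\sum_{l=1}^ku_{rjl}\,\chi(kx-l+1),\qquad U_r=D^{-1/2}\sum_{j=1}^Dg_{rj}(x_{r,j}).
$$
Let $e=(e_1,\dots,e_Q)$ be latent, and put $e_0=\chi(x_1)$ and $z_r=(e_{r-1}+e_r)/\ell$. Given $u$, consider the density of $(x,e)$ proportional to
$$
\exp\big(-|e|^2/2+z^\top U-|z|^2/2\big). \tag{S.5}
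$$

Let $B$ be the $Q\times Q$ matrix with ones on the diagonal and subdiagonal, and let $\iota$ be the first unit vector. Put
$$
H=I+\ell^{-2}B^\top B,\qquad y=\ell^{-1}B^\top U-\ell^{-2}e_0\iota.
$$
Under (S.5), $e$ given $x$ is $N(H^{-1}y,H^{-1})$. Hence
$$
\mathbb E(e_Q\mid x)=\alpha_0\chi(x_1)+\sum_{r=1}^Q\alpha_rU_r,\qquad |\alpha_r|\le1.
$$
The matrix $H$ is tridiagonal with off-diagonal entries $\ell^{-2}$. Its corner cofactor gives
$$
|\alpha_0|=\ell^{-2}|(H^{-1})_{Q1}|=\ell^{-2Q}/\det H\asymp\ell^{-2Q}.
$$

The marginal density $p_u$ of $x$ is proportional to $e^{q}$, where
$$
q=\ell^{-1}e_0U_1-\tfrac12\ell^{-2}e_0^2+\tfrac12y^\top H^{-1}y.
$$
Define $\tilde q$ by clipping every $U_r$ at $\ell^{3/4}$ in this formula. Both populations are given the density $\tilde p_u\propto e^{\tilde q}$. Since $|\tilde q|\lesssim\ell^{-1/4}$, we have $\tilde p_u=1+o(1)$ uniformly.

Under Lebesgue measure, the $U_r$ are independent and sub-Gaussian by (S.4). Thus $\int e^{2q}\le C$, and the Cauchy–Schwarz inequality gives
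$$
{\rm TV}(p_u,\tilde p_u)\lesssim e^{-\ell^{3/2}/4}. \tag{S.6}
$$
The Lipschitz constant of $\tilde p_u$ in each coordinate is $O(\ell^{-1/4}+k/\sqrt D)$. For $\beta=2$ and $d\ge N^{3/4}$, we have $D_0\ge N^{3/4}$, so this constant tends to zero. This proves the last assertion of Remark 3.

*Step 2: The regression function.* Put $F=\theta\,\mathbb E(e_Q\mid x)$ and $\mu_r=\theta\alpha_r/\sqrt D$, and let $\sigma$ be a uniform sign. In case (c), take $f^0=\sigma F$. In cases (a) and (b), take
$$
f^0=\sigma\Big\{\theta\alpha_0\chi(x_1)+\sum_{r,j}\xi_{rj}\,g_{rj}(x_{r,j})\Big\},
$$
where the independent $\xi_{rj}$ are given by Lemma S.3 with $\mu=\mu_r$.

In case (c) there are at most $QD+1\le s$ active components. In the other cases the expected number of nonzero $\xi_{rj}$ is at most $s/8$, and $s\to\infty$. Hence $f^0\in\mathcal F_s$ with probability tending to one, provided $c_0$ is small. In case (b), the contrast on this event is at most $\theta+2s\varrho\le\eta$.

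The two possible first components are at distance $2\theta|\alpha_0|$. We shall show that the laws of the data given $\sigma=1$ and $\sigma=-1$ have total variation distance $o(1)$. Conditioning the priors on (F) changes these laws by $o(1)$. The two-point argument then gives
$$
\mathcal R\gtrsim\theta^2\alpha_0^2\asymp N^{-2\beta\epsilon}\ell^{-4Q}R_{\rm cf},
$$
which proves the theorem because $\epsilon$ is arbitrary.

*Step 3: Symmetrizing the sparse part.* This step concerns cases (a) and (b). Replace the $\xi_{rj}$, one at a time, by $\mu_r+\zeta_{rj}$, with $\zeta_{rj}$ as in Lemma S.3. At each replacement, condition on $\sigma$, $u$, the covariates and the other coefficients. The vector of observed values of $g_{rj}$ has squared norm at most $3m$. By (S.3), the total change in law is at most $2QD(3m\varrho^2)^Q=o(1)$.

The $\zeta_{rj}$ are symmetric, so we may now take the regression function to be
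$$
\sigma F+\sum_{r,j}\zeta_{rj}g_{rj}.
$$
Let $S=\{(r,j):\zeta_{rj}\ne0\}$. With probability tending to one, $|S|\le s$.

Let $\Psi$ be the $m\times|S|k$ matrix with entries $\chi(kX^i_{r,j}-l+1)$, for $(r,j)\in S$. Given $u$ and $S$, its rows are independent. They have squared norm at most $3s$ and second-moment matrix at most $(2/k)I$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider independent positive semidefinite $a\times a$ matrices of norm at most $R$, whose expectations sum to a matrix of norm at most $\mu$. For $x\ge\mu$, their sum has norm at least $x$ with probability at most $a(e\mu/x)^{x/R}$. It follows that, with probability tending to one,
$$
\|\Psi\|_{\rm op}^2\le\Lambda:=\ell^2(m/k+s).
$$

Suppose that we are given $S$, the covariates, responses $Y'^{\,i}\sim N(\sigma F(X^i),1/2)$, and the variables
$$
Z_{rjl}=\sqrt{2\Lambda}\,\zeta_{rj}u_{rjl}+N(0,1),\qquad (r,j)\in S,\ l\le k,
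$$
all with independent noises. On the preceding event, the vector
$$
Y'+(2\Lambda)^{-1/2}\Psi Z+N\big(0,\ \tfrac12I-(2\Lambda)^{-1}\Psi\Psi^\top\big)
$$
has exactly the law of the required responses. It thus suffices to treat this enlarged experiment. With $\omega_*=4\Lambda\varrho^2$, inequality (S.3) and $s\rho^2\le1$ give
$$
\omega_*\le N^{-\epsilon},\qquad k\omega_*^2\le1. \tag{S.7}
$$
In case (c), the same experiment applies with $S=\emptyset$ and $\omega_*=0$.

*Step 4: A latent representation.* By (S.6), we may replace $\tilde p_u$ by $p_u$. Generate $4N$ independent *proposals* as follows. Draw $X_1$ uniformly and $e\sim N(0,I)$. Given these, draw the $X_{r,j}$ independently with densities
$$
\exp\{z_rg_{rj}(x)/\sqrt D\}\big/\mathsf m(z_r/\sqrt D).
$$
For each layer, draw an acceptance bit with success probability
$$
{\rm acc}(z_r)=e^{-z_r^2/2}\,\mathsf m(z_r/\sqrt D)^D.
$$
By (S.4), $1-z^4/(8D)\le{\rm acc}(z)\le1$. Finally, put
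$$
Y'=\sigma\theta e_Q+\varepsilon',\qquad \varepsilon'\sim N\big(0,\ \tfrac12-\theta^2(H^{-1})_{QQ}\big).
$$

A proposal accepted in every layer has law (S.5), and its response satisfies $Y'\mid X\sim N(\sigma F(X),1/2)$. At least $2N$ proposals are accepted with probability tending to one. We may therefore reveal the covariates, responses and acceptance bits of all proposals, together with $Z$ and all $|\zeta_{rj}|$.

All $|z_r^i|$ are at most one with probability tending to one. From now on we clip them at one, which changes the law by $o(1)$.

Say that proposal $i$ belongs to *cell* $(r,j,l)$ if $X^i_{r,j}\in[(l-1)/k,l/k)$. The cell labels are uniform and independent of the latent variables. Since $N/k\gtrsim N^{1/4}$, every cell contains at most $8N/k$ proposals with probability tending to one. Condition on such labels and on the $|\zeta_{rj}|$, with $|S|\le s$. It remains to prove
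$$
\mathbb E\big[\{\mathbb E(\sigma\mid\text{data})\}^2\big]\to0, \tag{S.8}
$$
because the total variation distance in Step 2 equals $\mathbb E|\mathbb E(\sigma\mid\text{data})|$.

*Step 5: Comparison with random disclosures.* Introduce a *sample vertex* $(r,i)$ with value $z_r^i$. For each $(r,j)\in S$, introduce a *coefficient vertex* with value ${\rm sign}(\zeta_{rj})$. A cell $(r,j,l)$ has as inputs its sample vertices and, if $(r,j)\in S$, its coefficient vertex. Its outputs are the positions of its proposals within the interval and, if present, $Z_{rjl}$.

The sign $u_{rjl}$ affects only this cell, so we average over it. Relative to independent uniform positions and a standard normal variable, the output density is
$$
W=\mathbb E_u\prod_v\{1+h_v(uV_v,o_v)\}.
$$
Here $V_v$ and $o_v$ are the input and output at $v$, and each $h_v$ has mean zero in $o_v$. Explicitly, $1+h_v(V,o)$ equals
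$$
\frac{e^{V\chi(o)/\sqrt D}}{\mathsf m(V/\sqrt D)}\ \text{ at a sample vertex},\qquad e^{\tau Vo-\tau^2/2}\ \text{ at a coefficient vertex},
$$
where $\tau=\sqrt{2\Lambda}|\zeta_{rj}|$.

The squared $L^2$ norm of $h_v$ is at most $\omega_v$. Here $\omega_v=\omega:=3/D$ at sample vertices, and $\omega_v=\omega_*$ at coefficient vertices. At a sample vertex, the odd part cancels on averaging over $u$, so $|\mathbb E_uh_v|\le\omega$. In each cell, $\sum_v\omega_v\lesssim N^{-\epsilon}$. Moreover, $W$ is a hyperbolic cosine divided by a product of normalizing constants, so (S.4) gives $W\ge1/2$.

Apply Lemma S.4 to the cells one at a time. The left side of (S.8) can only increase if each cell is replaced by the following disclosure. The cell *opens* at most one nonempty set $A$ of its input vertices. It reveals $A$ and the unordered pair $\{V_A,-V_A\}$. The probability of opening $A$ is
$$
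p_A=2\omega^2\ \text{ if $A$ is a single sample vertex},\qquad p_A=2\prod_{v\in A}\omega_v\ \text{ otherwise}.
$$
These probabilities sum to $o(1)$.

Each acceptance bit is an even function of $z_r^i$ in law, and it fails with probability at most $1/D$. It can therefore be simulated from a disclosure that opens $\{(r,i)\}$ with probability $1/D$. We make this replacement too. The open sets are now independent across disclosures and independent of all latent variables.

*Step 6: A symmetry in the absence of crossings.* Call a sample vertex *active* if it belongs to an open set. Join two vertices by a *horizontal* edge if they belong to a common open set. Join $(r,i)$ and $(r+1,i)$ by a *vertical* edge if both are active. A *crossing* is a path from a sample vertex in layer $1$ to one in layer $Q$.

Suppose that there is no crossing. Let $\mathcal C$ be the union of the connected components containing active sample vertices of layer $Q$. Change the sign of each of the following:

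* $\sigma$ and every $e_Q^i$;
* every other $e_r^i$ for which $(r,i)$ or $(r+1,i)$ lies in $\mathcal C$;
* every coefficient vertex in $\mathcal C$.

No $e_0^i$ is changed, because $\mathcal C$ contains no sample vertex of layer $1$. The transformation preserves the joint law of the latent variables, and it leaves all $X_1^i$ and $Y'^{\,i}$ unchanged. It negates every vertex value in $\mathcal C$.

An active vertex outside $\mathcal C$ is not in layer $Q$ and has no vertical neighbor in $\mathcal C$, so its value is unchanged. Every open set lies inside $\mathcal C$ or is disjoint from it. All disclosures are therefore unchanged as well. Hence $\mathbb E(\sigma\mid\text{data})=0$ when there is no crossing.

*Step 7: Crossings are unlikely.* A given cell opens a set containing two given inputs $v,v'$ with probability at most $4\omega_v\omega_{v'}$. A sample vertex is an input to $D$ cells, and it shares at most one cell with each coefficient vertex. Fix a sample vertex. By (S.7) and $s\lesssim D$, the following three quantities are at most $a_*:=CN^{-\epsilon}$.

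1. The sum of the probabilities of horizontal edges to other sample vertices. This is at most $4D(8N/k)\omega^2$.
2. The sum of the products of edge probabilities over two-step paths through a coefficient vertex. This is at most $(4s\omega\omega_*)(16N\omega\omega_*)\lesssim\{N/(Dk)\}\,k\omega_*^2$.
3. The probability of being active. This is at most $1/D+2D\omega^2+4D(8N/k)\omega^2+4s\omega\omega_*$.

Take a shortest crossing. For each horizontal edge on it, choose an open set containing its endpoints. For each vertex on it that meets no horizontal edge of the path, choose an open set containing that vertex. An open set is a clique within one layer, and a shortest path has no chords. The chosen sets are therefore distinct, so they come from distinct independent disclosures. Their probabilities multiply in the union bound.

Split the path into maximal horizontal segments, allowing segments that consist of one vertex. From a given start, the total weight of all possible segments is at most
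$$
a_*+\sum_{i\ge1}(2a_*)^i\le5a_*.
$$
There are at most two choices for each vertical step, and a crossing has at least $Q$ segments. Its probability is thus at most
$$
4N\sum_{i\ge Q}(10a_*)^i\lesssim N^{1-\epsilon Q}\to0.
$$
This proves (S.8) and the theorem. ∎

#### S.2.3 Proof of Corollary 1

Here $R_{\rm or}\asymp n^{-4/5}$ and
$$
R_{\rm cf}=\min\big\{(s^2n^{-3/4}/N)\vee(s^5/N^4),\ s^2d^3/N^4\big\}.
$$
If $N\ge s^2n^{1/20}$, the term $s^5/N^4$ is at most $N^{-3/2}$. Comparing the other two terms with $n^{-4/5}$, and applying Theorems 1 and 2, proves both assertions. ∎

#### S.2.4 Proof of Theorem 3

Put $D=8n$, and draw labels $I_1,\dots,I_D$ as follows. With probability $1-1/D$, they form a uniform permutation of $\{1,\dots,D\}$. With probability $1/D$, they all equal one uniform label. Every ordered pair of values then has probability $D^{-2}$ for any two labels. With independent uniform $W_j$, the variables $V_j=(I_j-W_j)/D$ are therefore uniform and pairwise independent.

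Let $X_1$ be uniform and independent of these variables, and take $\chi$ as in Section S.2.2. Let $X_{j+1}$ be the $V_j$-quantile of the density
$$
x\mapsto1+\frac{\chi(X_1)\chi(x)}{4\sqrt D}.
$$
The remaining covariates are independent and uniform. All univariate marginals are uniform. For distinct $j,j'\in\{2,\dots,D+1\}$,
$$
p_{1j}=1+\frac{\chi\otimes\chi}{4\sqrt D},\qquad p_{jj'}=1+\frac{\chi\otimes\chi}{16D}.
$$
It follows that $\|\Gamma-I\|_{\rm op}\le1/4+1/16$. This verifies the stated properties of $p$.

Put $U=D^{-1/2}\sum_{j=2}^{D+1}\chi(X_j)$. When the labels form a permutation, exactly one $V_j$ lies in each interval $((i-1)/D,i/D)$. Composition with a quantile function does not increase the total variation of $\chi$. The error bound for Riemann sums therefore gives
$$
|U-\chi(X_1)/4|\le C/\sqrt D. \tag{S.9}
$$
With probability at least $7/8$, this holds for all $n$ target observations.

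Assume $\eta>0$, and put
$$
Q=\lceil1/\epsilon\rceil,\qquad \varrho=n^{-\epsilon}\{(\eta/s)\wedge n^{-1/2}\},\qquad \pi=s/(8D),\qquad \theta=c_Q\pi\varrho\sqrt D.
$$
Then $\theta\asymp s\varrho/\sqrt n\to0$. Take $f^{\rm a}=0$, standard normal errors, and
$$
f^0=\sigma\Big\{-\frac\theta4\chi(x_1)+\sum_{j=2}^{D+1}\xi_j\chi(x_j)\Big\},
$$
where the independent $\xi_j$ come from Lemma S.3 with $\mu=\theta/\sqrt D$. Assumption (F) holds with probability tending to one. The auxiliary sample carries no information about $\sigma$.

Replace the coefficients as in Step 3 of Section S.2.2. At a total variation cost of $2D(3n\varrho^2)^Q=o(1)$, the regression function becomes
$$
\sigma\theta\{U-\chi(x_1)/4\}+\sum_j\zeta_j\chi(x_j).
$$
Condition on $\zeta$ and on covariates satisfying (S.9). The Kullback–Leibler divergence between $\sigma=1$ and $\sigma=-1$ is then at most $Cn\theta^2/D=o(1)$. The two laws of the data are thus within $1/8+o(1)$ in total variation. The risk is at least
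$$
c\theta^2\asymp n^{-2\epsilon}\min\{\eta^2/n,\ s^2/n^2\}.
$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

### S.3 Technical lemmas

**Lemma S.1.** *Assume (P), and let $w,h\in\mathcal H$. Then $\mathbb E[w^2h^2]\le C\|w\|^2[h]^2$. If $[h]\le1$ and $\bar w$ is $w$ clipped at $1/\lambda$, then*
$$
\mathbb E\,e^{\lambda\bar w(X)h(X)}\le\exp\{\lambda\langle w,\Gamma h\rangle+C\lambda^2\|w\|^2\}.
$$

*Proof.* Let $[h]\le1$. For $j\ge1$ we have $1\le\int e^{\pm2h_j}\le1+C\|h_j\|^2$, so $\int e^{\pm2h}\le C$. The probability density proportional to $e^{\pm2h}$ is a product of densities $q_j\le C$ with $\|q_j-1\|\le C\|h_j\|$. Under it, $w$ has variance at most $C\|w\|^2$. Its mean is bounded by $|w_0|+C\sum_{j\ge1}\|w_j\|\|h_j\|\le C\|w\|$. By (P),
$$
\mathbb E[w^2e^{2|h|}]\le C\|w\|^2.
$$
This gives the first claim by scaling. The second follows from $e^y\le1+y+y^2e^{|y|}$, together with $|\lambda\bar wh|\le|h|$ and $|w-\bar w|\le\lambda w^2$. ∎

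**Lemma S.2.** *Consider $m$ observations satisfying (P) and (R), with regression function $f\in\mathcal F_d$ within distance one of $\mathcal F_{2s}$. Suppose that $s\le(5m)^\gamma$ and $\log d\lesssim\log m$. There is an estimator $\tilde f\in\mathcal F_{2s}$ such that $\|\tilde f-f\|\le C$ with probability at least $1-e^{-cm}$.*

*Proof.* The univariate Hölder ball has entropy $O(a^{-1/\beta})$ at radius $a$ (Kolmogorov and Tikhomirov, 1959). Hence $\mathcal F_{2s}$ contains a $C_1$-net $\mathcal G$ with
$$
\log|\mathcal G|\lesssim C_1^{-1/\beta}s^{1/\gamma}+s\log m.
$$
For any fixed $c>0$, a large $C_1$ makes this at most $cm$.

For distinct $g,g'\in\mathcal G$, put $v=(g'-g)/\|g'-g\|$. Let $Z_{g,g'}$ be the median-of-means estimator of $\mathbb E[v(X)\{Y-g(X)\}]$ with $x=3cm$, and put $Z_{g,g}=0$. Take $c$ small. By Lemma S.1, with probability at least $1-e^{-cm}$, all pairs satisfy
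$$
|Z_{g,g'}-\langle v,\Gamma(f-g)\rangle|\le(1+\|f-g\|)/(2\kappa).
$$
Let $g_*\in\mathcal G$ be closest to $f$. On this event, $\max_{g'}Z_{g_*,g'}\le C$, while $Z_{g,g_*}\ge\|g-g_*\|/(2\kappa)-C$ for every $g$. Any minimizer $\tilde f$ of $g\mapsto\max_{g'}Z_{g,g'}$ has the required property. ∎

**Lemma S.3.** *Let $Q\ge1$ be an integer, $\varrho>0$ and $0<\pi\le1/2$. Let $\zeta$ equal zero with probability $1-\pi$, and otherwise be uniform on $\{\pm\varrho i/Q:1\le i\le Q\}$. There is $c_Q\in(0,1)$ with the following property. For $|\mu|\le c_Q\pi\varrho$, there exists $\xi$ with $|\xi|\le2\varrho$ and $\mathbb P(\xi\ne0)\le2\pi$ such that*
$$
{\rm TV}\big(\xi y+W,\ (\mu+\zeta)y+W\big)\le2(\varrho|y|)^{2Q}.
$$
*Here $y$ is any vector with $\varrho|y|\le1$, and $W$ is an independent standard normal vector.*

*Proof.* Let $a_1,\dots,a_{2Q}$ be the nonzero values of $\zeta$. Lagrange interpolation gives
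$$
p(0)=L_0p(-\mu)+\sum_{i\ge1}L_ip(a_i)
$$
for all polynomials $p$ of degree at most $2Q$. The explicit formula shows that $|L_i|\le C_Q|\mu|/\varrho\le\pi/(2Q)$ for $i\ge1$, if $c_Q$ is small.

Give $\xi-\mu$ mass $(1-\pi)L_0$ at $-\mu$, and mass $\pi/(2Q)+(1-\pi)L_i$ at $a_i$. This is a probability law with the stated support properties. Its first $2Q$ moments equal those of $\zeta$.

Subtract $\mu y$ and project onto $y$. By the Hermite expansion, the difference of the two likelihood ratios with respect to $N(0,1)$ has squared $L^2$ norm at most $4\sum_{i>2Q}(\varrho|y|)^{2i}/i!$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma S.4.** *Suppose that an output $O$ is conditionally independent of a sign $\sigma$ and of other observations $\mathcal D$, given an input $V$. Suppose that its density with respect to a product probability measure $\mu$ is*
$$
W(o\mid V)=\mathbb E_u\prod_v\{1+h_v(uV_v,o_v)\}\ge\tfrac12,
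$$
*where $u$ is a uniform sign and each $h_v$ has $\mu$-mean zero. For nonempty $A$, put $W_A=\mathbb E_u\prod_{v\in A}h_v$. Let $p_A\ge2\sup_V\int W_A^2\,d\mu$ and $\sum_Ap_A\le1$.*

*Let $O'$ reveal $(A,\{V_A,-V_A\})$ with probability $p_A$, using independent randomness, and otherwise reveal nothing. Then*
$$
\mathbb E\big[\{\mathbb E(\sigma\mid\mathcal D,O)\}^2\big]\le\mathbb E\big[\{\mathbb E(\sigma\mid\mathcal D,O')\}^2\big].
$$

*Proof.* Condition on $\mathcal D$ throughout, and put $\sigma_A=\mathbb E(\sigma\mid\{V_A,-V_A\})$. We have $W=1+\sum_AW_A$. Terms with different $A$ are orthogonal in $L^2(\mu)$, even at different inputs. Each $W_A$ depends on $V$ only through $\{V_A,-V_A\}$. Bayes' formula and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
{\rm Var}\{\mathbb E(\sigma\mid O)\}&=\int\frac{{\rm Cov}\{\sigma,W(o\mid V)\}^2}{\mathbb E\,W(o\mid V)}\,d\mu(o)\le2\sum_A\int{\rm Cov}(\sigma_A,W_A)^2\,d\mu\\
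&\le\sum_Ap_A{\rm Var}(\sigma_A)={\rm Var}\{\mathbb E(\sigma\mid O')\}.
\end{aligned}
$$
Add $\{\mathbb E(\sigma\mid\mathcal D)\}^2$ to both sides and average over $\mathcal D$. ∎
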